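\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Empty}{\operatorname{Empty}}
\newcommand{\Drain}{\operatorname{Drain}}
\newcommand{\Edge}{\operatorname{Edge}}
\newcommand{\Head}{\operatorname{Head}}
\newcommand{\test}[1]{[\![#1]\!]}

\begin{document}

\title[Sperner certificates for reciprocal preference matrices]{Sperner certificates for reciprocal preference matrices: hardness of the standard discretization with many agents}
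\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When preferences are given by consistent reciprocal matrices, an exact envy-free allocation can be computed in polynomial time. We ask whether the same holds for its discrete approximation, a fully labelled simplex of the standard subdivision. With the number $n$ of agents as part of the input, we prove that finding such a simplex is PPAD-complete, already at resolution $2n$, and that finding the one returned by the trap-door procedure is PSPACE-hard. For infinitely many $n$ we also construct instances on which this procedure takes $2^{\Omega(n)}$ steps; in the incentive model, resolution $3$ suffices. The results hold in the incentive model, in the disincentive model, and for rent division with quasi-linear utilities. The instances depend on the resolution and, for the trap-door procedure, on the label omitted by its doors. The proofs show that the pattern in which the agents own the vertices of the mesh can itself carry out a computation.
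\end{abstract}

\maketitle

\section{Introduction}

An envy-free division of a bonus or a rent can be sought in two ways. One may fix a parametric model of preferences and solve the resulting inequalities. One may also triangulate the simplex of allocations, let each vertex be labelled by the favourite alternative of the agent who owns it, and search for a \emph{fully labelled} simplex, whose existence follows from Sperner's lemma~\cite{Su}.

Calvo, Merch\'an, de Pereda and Rodrigo~\cite{CMPR} apply both methods to the same preferences. Each of their three agents has a consistent reciprocal matrix, or equivalently a positive priority vector $w$, and compares the alternatives through the scores $x_j/w_j$. The exact envy-free region is then governed by an assignment problem. Its relation with the fully labelled triangles is less direct. In both of their worked examples the only such triangle misses the region, although it records the correct assignment.

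For $n$ agents the exact problem remains solvable in polynomial time. This raises a question that appears not to have been considered: \emph{for these preferences, is the Sperner certificate also easy to find?} One might expect to obtain it by rounding an exact solution. However, the $n$ agents are questioned at $n$ different vertices, and the triangulation dictates how these vertices fit together. We show that this constraint makes the problem hard. For the standard subdivision of resolution $m$, the following statements hold in the incentive model, the disincentive model and the quasi-linear rent model.

\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For all large $n\equiv2\pmod 3$ and every $m\ge2n$, there are preferences on which the trap-door procedure takes $2^{\Omega(n)}$ steps. In the incentive model this holds for every $m\ge3$ (Theorem~\ref{thm:long}).
\item Finding a fully labelled simplex, by any method, is PPAD-complete when $n$ is part of the input. Hardness holds for $m=2n$, even if only the assignment recorded by the simplex is requested (Theorem~\ref{thm:ppad}).
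\item Finding the simplex or the assignment returned by the trap-door procedure is PSPACE-hard, again for $m=2n$ (Theorem~\ref{thm:pspace}).
\end{enumerate}

These are worst-case statements. The preferences are chosen after the resolution and, in (i) and (iii), after the label omitted by the doors. Statement (i) needs no complexity assumption.

The three results come from one construction. In a suitable simplex the alternatives form a number of queues, and each agent chooses among the heads of these queues. If the labels are distinct, these choices execute a program that moves tokens between piles, with its output fed back to its input. Any such program can be written into the priority vectors.

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:runs} turns simplices into runs of a program. Section~\ref{sec:long} proves (i), Section~\ref{sec:hard} proves (ii) and (iii), and Section~\ref{sec:concl} concludes.

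\section{Related literature}\label{sec:lit}

\subsection{Fair division and Sperner labellings}
Su~\cite{Su} describes the use of owned vertices in fair division and the trap-door search for a fully labelled simplex. The subdivision and ownership rule used here are those of Deng, Qi and Saberi~\cite{DQS}; for $n=3$ they are the ones in~\cite{CMPR}. Our cyclic boundary convention for costs follows~\cite{FHM}.

Finding a fully labelled simplex is PPAD-complete when the labels are computed by an arbitrary circuit~\cite{Pap}, and this carries over to cake cutting with preferences given by algorithms~\cite{DQS}. PPAD-hardness is also known for housing markets with general preferences~\cite{LQT} and for contiguous cake cutting with additive valuations~\cite{KRS}. In these results the allocation problem is itself hard. Quasi-linear rent division, by contrast, is solvable in polynomial time~\cite{Aragones,GMPZ}, and reciprocal matrices become quasi-linear in logarithmic coordinates, as noted in~\cite{CMPR}. We know of no earlier hardness result for the Sperner discretization of either class.

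\subsection{Lower bounds for path following}
Hirsch, Papadimitriou and Vavasis~\cite{HPV} prove exponential lower bounds for fixed points of black-box functions. Closer in spirit is Todd~\cite{Todd}, who shows that piecewise-linear homotopy algorithms can take exponentially many steps on linear equations. Fearnley and Savani~\cite{FS} show that the output of Dantzig's simplex rule is PSPACE-hard to compute. These last two results concern particular algorithms for easy problems. In our setting the discrete object is also hard to find by any algorithm.

Goldberg, Papadimitriou and Savani~\cite{GPS} prove PSPACE-completeness for homotopy methods and for the Lemke--Howson algorithm. We borrow from them the idea of studying only a final segment of the path, along which one variable acts as a switch. For PPAD-hardness we reduce from the \textsc{Pure-Circuit} problem of Deligkas, Fearnley, Hollender and Melissourgos~\cite{DFHM}, through networks similar to the threshold games of~\cite{PP}.

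\section{Model formulation}\label{sec:model}

\subsection{Preferences}
Agents and alternatives are both indexed by $\Z_n=\{0,\dots,n-1\}$, with $n\ge3$. Allocations are the points of $T=\{x\in\R^n_{\ge0}:\sum_jx_j=1\}$. Agent $t$ has a positive rational priority vector $w^t$, with reciprocal matrix $(w^t_j/w^t_k)_{j,k}$. She maximizes $x_j/w^t_j$ in the \emph{incentive model} and minimizes it in the \emph{disincentive model}. In the \emph{quasi-linear model} she has rational values $v^t_j$ and maximizes $v^t_j-x_j$. The last two are the \emph{cost models}.

\begin{remark}\label{rem:exact}
In the incentive model, let the assignment $\pi$ minimize $\prod_tw^t_{\pi(t)}$. Envy-freeness for $\pi$ is a system of difference constraints in the numbers $\log x_j$, and optimality of $\pi$ says that this system has no negative cycle. Shortest paths therefore give a solution. Both steps can be performed with products in place of sums, so an exact rational envy-free allocation is found in polynomial time. The disincentive model is symmetric.
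\end{remark}

\subsection{The standard subdivision and its door paths}
We scale $T$ by the resolution $m$, so that the vertices of the mesh are the points $x\in\Z^n_{\ge0}$ with $\sum_jx_j=m$. The \emph{owner} of $x$ is agent $\sum_jjx_j\bmod n$. An \emph{elementary simplex}, or simply a simplex, is a set of vertices $\{x^t:t\in\Z_n\}$ such that
\begin{equation}\label{eq:step}
x^{t+1}=x^t+e_{\sigma(t)+1}-e_{\sigma(t)}\qquad(t\in\Z_n)
\end{equation}
for some bijection $\sigma$ of $\Z_n$. Here the $e_j$ are the unit vectors, with indices modulo $n$. This is the Freudenthal--Kuhn subdivision, and it has $m^{n-1}$ simplices. Every step in~\eqref{eq:step} increases the owner by one, so we index the vertices in such a way that $t$ owns $x^t$. Two simplices that share the facet opposite to $x^t$ differ by exchanging $\sigma(t-1)$ and $\sigma(t)$.

A vertex is labelled by the preferred alternative of its owner, with ties broken by least index. In the cost models, a boundary vertex receives the least $j$ with $x_j=0<x_{j-1}$. For disincentives this only breaks a tie, and for quasi-linear utilities it imposes Su's assumption that a free room is chosen. The result is a Sperner labelling, with the corner labels shifted by one in the cost models. A fully labelled simplex \emph{records} the assignment that gives agent $t$ the label of $x^t$.

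\begin{definition}
Fix an \emph{omitted label} $j^*$. A \emph{door} is a facet of a simplex that carries all labels other than $j^*$. A \emph{door path} is a sequence of simplices in which the first has a door in the boundary of $T$, consecutive members share a door, and the last is fully labelled.
\end{definition}

The trap-door procedure enters $T$ through a boundary door and keeps passing through doors. If it leaves $T$, it locates another boundary door by a similar walk in the faces. Its final stretch is a door path. Our bounds hold for all door paths, so the choice of boundary doors is irrelevant.

\subsection{From rankings to priority vectors}
Let $K$ be odd, with $3\le K\le n$. The resolution is \emph{admissible} if $m\ge K$ in the incentive model, or $m\ge2n$ in the cost models. We fix an integer vector $c$ and use new coordinates $\xi$:
\begin{align*}
\xi&=x-c,\quad c_j\ge0,\quad \textstyle\sum_jc_j=m-K&&\text{(incentive model)},\\
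\xi&=c-x,\quad c_j\ge2,\quad \textstyle\sum_jc_j=m+K&&\text{(cost models)}.
\end{align*}
Then $\sum_j\xi_j=K$. After renaming the agents, the owner of $\xi$ is $\sum_jj\xi_j\bmod n$ and~\eqref{eq:step} holds for $\xi$. In the cost models this renaming reverses the cyclic order.

\begin{lemma}\label{lem:rank}
Let $m$ be admissible, and let each agent have a strict ranking of the alternatives. In each of the three models one can construct, in polynomial time, preferences with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $\xi$ has label $j$, then $\xi_j\ge1$. If moreover $\xi_j=1$, then the owner ranks $j$ first among all $k$ with $\xi_k\ge1$.
\item On a boundary door, either some coordinate of $\xi$ is at least $2$, or $\xi_{j^*}\le0$ at every vertex.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r_t(j)\in\{0,\dots,n-1\}$ be the rank of $j$ for agent $t$, with $0$ the best, and put $\gamma=1/(m+K)$. With upper signs for incentives and lower signs for disincentives, set
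\[
w^t_j=(c_j\pm1)\Bigl(1\pm\frac{\gamma\,r_t(j)}{2n}\Bigr).
\]
The ratio $x_j/(c_j\pm1)=1\pm(\xi_j-1)/(c_j\pm1)$ equals $1$ if $\xi_j=1$, and otherwise differs from $1$ by at least $\gamma$. The second factor of $w^t_j$ is within $\gamma/2$ of $1$. Hence alternatives with $\xi_j\ge2$ are preferred to those with $\xi_j=1$, which are ordered by rank and are preferred to those with $\xi_j\le0$. The same holds in the quasi-linear model with $v^t_j=(c_j-r_t(j)/n)/m$. Some coordinate of $\xi$ is positive, and a boundary label in a cost model has $\xi_j=c_j\ge2$. This proves (i).

A boundary door lies in a face $x_j=0$. In the cost models $\xi_j\ge2$ there. In the incentive model the label $j$ does not occur there, so $j=j^*$ and $\xi_{j^*}=-c_{j^*}\le0$.
\end{proof}

A cyclic renumbering of the alternatives preserves~\eqref{eq:step} and shifts all owners by a constant. We may therefore let our construction choose $j^*$, and renumber so that it becomes any prescribed label before applying Lemma~\ref{lem:rank}.

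\section{Elementary simplices as runs of a program}\label{sec:runs}

\subsection{Token programs and their rankings}
Fix an odd $K\ge3$ and an integer $\omega\ge2$, and put $\Delta=K\omega-(K-1)/2$. There are $K$ piles of tokens, numbered $0,\dots,K-1$.

\begin{definition}
An \emph{instruction} $[a\to h;S]$ consists of two different piles $a,h$ and a set $S\subseteq\Z_{>0}$. We omit $S$ when $S=\Z_{>0}$. The instruction reads the content of pile $a$ with an error in $\{-1,0,1\}$, and moves one token from $a$ to $h$ exactly when the reading lies in $S$. A \emph{program} is a finite sequence of instructions. A \emph{closed run} is an execution of the program, for some initial contents and some errors, such that:
\begin{enumerate}[label=(\roman*)]
\item no pile is ever negative, and the total number of tokens lies between $\Delta-K-1$ and $2\Delta$;
\item the final content of each pile $k$ equals the initial content of pile $k+1\bmod K$.
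\end{enumerate}
\end{definition}

Given a program with $\lambda$ instructions, take any $n$ with
\begin{equation}\label{eq:n}
n\equiv-1\pmod K,\qquad n>K^2\omega,\qquad n\ge K\lambda.
\end{equation}
The \emph{home} of agent $t\in\{0,\dots,n-1\}$ is the pile $t\bmod K$. It is the only pile $k$ for which $K$ divides $t+kn$. Hand out the instructions in order, each to the next agent whose home is the destination of that instruction. The other agents are idle.

For $s\in\Z$, $0\le k<K$ and $0\le y\le\Delta$, define
\[
b(s)=\lfloor s/K\rfloor+\omega,\qquad J_t(k,y)=b(t+kn)-y\bmod n.
\]
For fixed $t$ the alternatives $J_t(k,y)$ are distinct, since $b(s+n)-b(s)\ge K\omega>\Delta$ and $b(s+Kn)=b(s)+n$. Agent $t$, with home $h$, ranks the alternatives in four tiers, with any order inside a tier:
\begin{enumerate}[label=(\arabic*)]
\item the $J_t(a,y)$ with $y\in S$ and $y\le\Delta$, if she holds the instruction $[a\to h;S]$;
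\item the $J_t(h,y)$ with $1\le y\le\Delta$;
\item all alternatives not listed in another tier;
\item the $K$ alternatives $J_t(k,0)$, which form her \emph{barrier}.
\end{enumerate}
From now on the preferences are obtained from these rankings by Lemma~\ref{lem:rank}.

\subsection{Unrolling a simplex}
For a simplex $\{\xi^t\}$ put $\ell_j=\sum_t\xi^t_j$, and call the simplex \emph{regular} if every $\ell_j$ is positive. By~\eqref{eq:step}, each coordinate takes two consecutive values on a simplex. Thus Lemma~\ref{lem:rank}(i) gives $\ell_j>0$ whenever $j$ occurs as a label. The next lemma is a form of the classical description of these simplices by affine permutations; compare~\cite{LP}. All intervals below consist of integers.

\begin{lemma}\label{lem:unroll}
To every regular simplex one can attach a partition of $\Z$ into intervals $I_j=(Z_{j-1},Z_j]$, $j\in\Z$, with $|I_j|=\ell_{j\bmod n}$ and $Z_{j+n}=Z_j+Kn$, such that the function $p$ equal to $j$ on $I_j$ satisfies
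\begin{equation}\label{eq:p}
\xi^t=\sum_{k=0}^{K-1}e_{p(t+kn)},\qquad \sum_{k=0}^{K-1}p(t+kn)=t+\frac{n(K-1)}2.
\end{equation}
If two regular simplices share a facet, their values of each $Z_j$ and of each $p(s)$ differ by at most one.
\end{lemma}

\begin{proof}
Let $\tau_j=\sigma^{-1}(j)$. Coordinate $j$ takes its larger value exactly for $t$ in the cyclic interval $(\tau_{j-1},\tau_j]$, so $\ell_j\equiv\tau_j-\tau_{j-1}\pmod n$. Hence there are integers $Z_j\equiv\tau_j\pmod n$ with $Z_j-Z_{j-1}=\ell_j$, unique up to a common multiple of $n$, and
\[
\xi^t_j=\#\{s\in I_j:s\equiv t\pmod n\}.
\]
Since $\sum_{j\in\Z_n}\ell_j=Kn$, this gives the periodicity and the first identity.

Let $\bar p(t)=\sum_kp(t+kn)$. Exactly one of the $K$ numbers $t+kn$ belongs to $\{Z_j\}$, so $\bar p(t+1)=\bar p(t)+1$. The ownership rule gives $\bar p(t)\equiv t\pmod n$. Adding $n$ to all $Z_j$ lowers $\bar p$ by $n$. As $K$ is odd, exactly one choice of $(Z_j)$ satisfies the second identity.

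Now exchange $\sigma(t-1)$ and $\sigma(t)$, and suppose the new simplex is regular. Increase $Z_j$ by one for $j\equiv\sigma(t-1)$, and decrease it by one for $j\equiv\sigma(t)$. The new sequence has the residues and differences required by the new simplex. The function $p$ changes only at arguments congruent to $t$, so the normalization is preserved. Both sequences are strictly increasing, so $p$ changes by at most one.
\end{proof}

\subsection{The run attached to a simplex}
Let $B_j$ be the largest $s$ with $b(s)=j$. In a regular simplex, call $j$ \emph{late} if $Z_j>B_j$. This depends only on $j$ modulo $n$. Put $y(s)=b(s)-p(s)$, a function of period $Kn$. The numbers $t+kn$ cover all residues modulo $K$, so~\eqref{eq:p} gives
\begin{equation}\label{eq:sum}
\sum_{k=0}^{K-1}y(t+kn)=\Delta.
\end{equation}

\begin{definition}
A simplex is \emph{tame} if it is regular, it carries every label other than $j^*$, and $j^*$ is late.
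\end{definition}

\begin{lemma}\label{lem:barrier}
Every fully labelled simplex is tame. In a tame simplex:
\begin{enumerate}[label=(\roman*)]
\item $0\le y(s)\le\Delta$ for all $s$, and $y(s)\ge1$ if $K$ divides $s$;
\item every $\xi^t$ is a $0/1$ vector;
\item the label of $\xi^t$ is $p(t+an)\bmod n$ if agent $t$ holds $[a\to h;S]$ and $y(t+an)\in S$, and otherwise it is $p(t+hn)\bmod n$, where $h$ is her home.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that, in a regular simplex, each $\xi^t$ has a positive coordinate outside the barrier of $t$. Otherwise, for every $k$ we have $Kp(t+kn)\equiv t+K\omega-\rho_k\pmod n$ with $0\le\rho_k<K$. Summing over $k$ and using~\eqref{eq:p} gives $K^2\omega\equiv\sum_k\rho_k\pmod n$. This is impossible, because $0\le\sum_k\rho_k<K^2\omega<n$.

Next, if $j-1$ is late and $j$ is the label of some $\xi^t$, then $j$ is late. If not, $I_j\subseteq(B_{j-1},B_j]$, an interval of length $K<n$ on which $b=j$. Since $\xi^t_j\ge1$, it follows that $\xi^t_j=1$ and that $j$ lies in the barrier of $t$. By the previous paragraph, this contradicts Lemma~\ref{lem:rank}(i).

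Consequently all indices are late in a tame simplex. A fully labelled simplex is regular, and by~\eqref{eq:sum} some $s$ has $p(s)<b(s)$. The index $p(s)$ is then late. So all indices are late, and the simplex is tame.

If all indices are late and $p(s)=j$, then $s-1\ge Z_{j-1}>B_{j-1}$, so $p(s)\le b(s-1)$. Together with~\eqref{eq:sum}, this proves (i). By~\eqref{eq:p}, the positive coordinates of $\xi^t$ are now the $K$ distinct alternatives $J_t(k,y(t+kn))$, which proves (ii). The one with $k=h$ lies in tier (2), so (iii) follows from Lemma~\ref{lem:rank}(i).
\end{proof}

\begin{example}
Take $K=3$, $\omega=2$, $n=20$ and the empty program. The sequence $Z_j=3j+1$ describes a simplex with $\xi^0=e_0+e_7+e_{13}$, $\xi^1=e_0+e_7+e_{14}$, $\xi^2=e_1+e_7+e_{14}$, and so on. The three unit vectors are the heads of three queues, one of which advances at each step. Each agent chooses the head of her home queue. Agent $t$ thus chooses $7t\bmod20$, and the simplex is fully labelled.
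\end{example}

In a tame simplex, call $s\in\Z$ \emph{marked} if $p(s)\bmod n$ is the label of $\xi^{s\bmod n}$. By Lemma~\ref{lem:barrier}, exactly one of the $K$ numbers $t+kn$ is marked, and $y(s)\ge1$ at every marked $s$.

The number $\mu_j$ of marked points in $I_j$ is the number of vertices labelled $j$. Either all $\mu_j$ equal $1$, or $\mu_{j^*}=0$ and a single label occurs twice. Let $q:\Z\to\Z$ count the marked points, so that $q(s+1)-q(s)$ is $1$ if $s$ is marked and $0$ otherwise. The sequence $q(Z_j+1)-j$ has increments $\mu_j-1$, so it is constant or takes two consecutive values. We normalize $q$ so that the largest value is $0$. Then
\begin{equation}\label{eq:q}
p(s)-2\le q(s)\le q(s+1)\le p(s).
\end{equation}
Finally, put $z(s)=b(s-1)-1-q(s)$. Informally, $z$ counts the alternatives of a queue that the barrier has released and that nobody has yet chosen.

\begin{proposition}\label{prop:run}
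A tame simplex defines a closed run in which pile $k$ holds $z(t+kn)$ tokens just before agent $t$ acts. If two tame simplices share a facet, corresponding contents in their runs differ by at most $3$. The run of a fully labelled simplex can be computed in polynomial time from the recorded assignment.
\end{proposition}

\begin{proof}
By the definitions and~\eqref{eq:q},
\[
z(s+1)-z(s)=\mathbf 1_{K\mid s}-\mathbf 1_{s\text{ marked}},\qquad y(s)=z(s)+\mathbf 1_{K\mid s}+\varepsilon(s),
\]
where $\varepsilon(s)=1+q(s)-p(s)\in\{-1,0,1\}$. Let agent $t$ have home $h$. If $t+hn$ is marked, no pile changes. If $t+an$ is marked with $a\ne h$, one token passes from $a$ to $h$. By Lemma~\ref{lem:barrier}(iii), this executes the program with readings $y(t+an)$.

If $s'$ is the last marked point before $s$, then $q(s)=q(s'+1)\le p(s')\le b(s')-1\le b(s-1)-1$, so $z(s)\ge0$. By~\eqref{eq:sum}, the total number of tokens is within $K$ of $\Delta-1$. Pile $k$ ends with $z((k+1)n)$ tokens, and $z$ has period $Kn$. Hence the run is closed.

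We have $z(s)=b(s-1)-p(s)-\varepsilon(s)$, so the second claim follows from Lemma~\ref{lem:unroll}. For the third, the label of agent $t$ equals $J_t(k,y)$ for a unique pair $(k,y)$. This identifies the marked point $s=t+kn$ and the value $p(s)=b(s)-y$. When all $\mu_j$ equal $1$, we have $q(s+1)=p(s)$ at marked points, which determines $q$ and $z$.
\end{proof}

\subsection{A signal that changes along every door path}
We call pile $2$ the \emph{bank}. The \emph{signal block} of length $L\ge3$ consists of the $2L$ instructions
\[
[2\to0],\quad[0\to1;\ \Z_{>0}\setminus\{r\}]\qquad(r=1,\dots,L).
\]
The excluded readings are chosen so that the agents of the block all refuse the same alternative. The flow into pile $1$ stops while that alternative heads the queue.

\begin{proposition}\label{prop:signal}
Suppose that a program contains the signal block, and that every closed run reaches it with at most one token in each of the piles $0,1$ and at least $L+1$ tokens in the bank. Let agent $t_0$ hold its first instruction, and take $j^*=b(t_0)-1$. Let $u$ be the content of pile $1$ at the end of the block. Then:
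\begin{enumerate}[label=(\roman*)]
\item every fully labelled simplex has $u\le2$;
\item every door path has a final segment of tame simplices whose first member has $u\ge L-3$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $K$ divides $t_0$, we have $B_{j^*}=t_0-1$. The $r$th pair of instructions is held by agents $s_r-1$ and $s_r=t_0+K(r-1)+1$. As $b(s_r)=j^*+r$, the reading $y(s_r)$ equals $r$ exactly when $p(s_r)=j^*$.

Consider a tame simplex. Every instruction $[2\to0]$ of the block moves a token. Therefore the marked points of $[t_0,s_L]$ are precisely the $s_r$ with $y(s_r)\ge1$ and $p(s_r)\ne j^*$. Also $q(t_0)=j^*-1-z(t_0)\ge j^*-2$. By~\eqref{eq:q}, at most one marked $s\in[t_0,s_L]$ has $p(s)<j^*$. If $Z_{j^*-1}\ge s_2$, both $s_1$ and $s_2$ would be such points. Hence
\begin{equation}\label{eq:left}
Z_{j^*-1}\le t_0+K.
\end{equation}

(i) In a fully labelled simplex, $I_{j^*}$ contains a marked point $s$. From $y(s)\ge1$ we get $s\ge t_0$, and the description of the marked points then gives $s>s_L$. Thus $Z_{j^*}>s_L$, and every marked point of $[t_0,s_L]$ has $p<j^*$. At most one token enters pile $1$, so $u\le2$.

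(ii) Call a simplex \emph{good} if it is tame and $Z_{j^*}\ge t_0+2K$. The last simplex of a door path is good, since $s_L>t_0+2K$. A good simplex has $0/1$ vertices, and $\ell_{j^*}\ge3$ by~\eqref{eq:left}. So the first simplex of the path is not good, by Lemma~\ref{lem:rank}(ii).

Let $\Sigma$ be the first member of the longest final segment of good simplices, and let $\Sigma'$ precede it. The values of $\ell_{j^*}$ on these two simplices differ by at most $2$, and $\Sigma'$ has a door. Hence $\Sigma'$ is regular. By Lemma~\ref{lem:unroll} it has $Z_{j^*}\ge t_0+2K-1$, so it is tame. Since it is not good, $\Sigma$ must have $Z_{j^*}=t_0+2K$.

In $\Sigma$ we therefore have $p(s_r)>j^*$ for $r\ge3$, and agent $s_r$ moves a token whenever pile $0$ holds at least two. Pile $0$ thus holds at most three tokens after every pair of instructions. It receives $L$ tokens, so $u\ge L-3$.
\end{proof}

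\section{Length of the door paths}\label{sec:long}

Write $\Empty(a\to h)$ for $2\Delta$ copies of $[a\to h]$, and $\Drain(a\to h,\theta)$ for $2\Delta$ copies of $[a\to h;\{1,\dots,\theta\}]$. Whatever the errors, $\Empty$ leaves at most one token in $a$. The command $\Drain$ does the same if $a$ holds at most $\theta-1$ tokens, and moves nothing if $a$ holds at least $\theta+2$. We use these commands to iterate a tent map on the signal.

\begin{theorem}\label{thm:long}
Let $n\ge512$ with $n\equiv2\pmod3$. Let $m\ge3$ in the incentive model, or $m\ge2n$ in either cost model, and fix the omitted label. There are preferences, computable in time polynomial in $n$ and $\log m$, for which every door path contains more than $2^{\lfloor(n-510)/1071\rfloor}$ simplices.
\end{theorem}

\begin{proof}
Take $K=3$ and $\omega=12$, so that $\Delta=35$ and a closed run has at least $31$ tokens. Let $f=\lfloor(n-510)/1071\rfloor$. The program consists of $\Empty(0\to2)$, $\Empty(1\to2)$, the signal block with $L=15$, and $f$ copies of the following \emph{fold}:
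\begin{gather*}
\Empty(0\to2),\quad\text{seven copies of }[2\to1],\quad\Drain(1\to0,17),\\
\Empty(1\to2),\quad\Drain(0\to2,11),\quad\Empty(0\to1).
\end{gather*}
It has $170+357f$ instructions, so~\eqref{eq:n} holds, and Proposition~\ref{prop:signal} applies.

Suppose that piles $0$ and $1$ together hold at most $19$ tokens before a fold, as they do before the first one. Then the bank supplies all seven tokens. Let $u$ and $u'$ be the contents of pile $1$ before and after the fold.

If $u\ge12$, the first $\Drain$ moves nothing, and piles $0,1$ end with at most two tokens in total. If $u\le11$, they end with at most $u+8\le19$. The bound $19$ is therefore preserved. If $u\le9$, the first $\Drain$ leaves between $u+6$ and $u+8$ tokens in pile $0$. The second one removes all but at most one of them when $u\le2$, and none when $u\ge7$. In summary,
\begin{equation}\label{eq:fold}
u\le2\ \text{ or }\ u\ge12\ \Longrightarrow\ u'\le2,\qquad\quad 7\le u\le9\ \Longrightarrow\ u'\ge12.
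\end{equation}

Call a content \emph{low} if it is at most $2$ and \emph{high} if it is at least $12$. Along the final segment given by Proposition~\ref{prop:signal}, let $u_i$ be the content of pile $1$ after $i$ folds. Then $u_0$ is high at the first simplex and low at the last. Suppose that $u_i$ is alternately high and low at $2^i+1$ positions. It changes by at most $3$ per step, so it takes a value in $\{7,8,9\}$ between any two consecutive ones. By~\eqref{eq:fold}, $u_{i+1}$ is alternately low and high at $2^{i+1}+1$ positions. The segment therefore has at least $2^f+1$ members.
\end{proof}

For $m=3$ the subdivision has only $3^{n-1}$ simplices, so the bound is then optimal up to the constant in the exponent.

\section{Complexity of the discrete certificate}\label{sec:hard}

\subsection{Threshold networks}
Put $\delta=1/100$.

\begin{definition}
A \emph{threshold network} has variables $X_0,\dots,X_N\in[0,1]$, with $N\ge1$. Every $v\ge1$ has one rule, of the form
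\[
X_v=\test{\textstyle\sum_{u\in D_v}X_u>\theta_v}\qquad\text{or}\qquad X_v=\test{\textstyle\sum_{u\in D_v}X_u<\theta_v},
\]
where $|D_v|\le2$ and $\theta_v\in(0,2)$ is a multiple of $\delta$. Cycles are allowed. A \emph{solution} is a vector in which $X_v=1$ whenever the inequality of its rule holds by a margin greater than $\delta$, and $X_v=0$ whenever it fails by a margin greater than $\delta$.
\end{definition}

\begin{proposition}\label{prop:network}
Given a threshold network, one can construct in polynomial time an instance of any of the three models, with $m=2n$, in which every tame simplex defines a solution. Moreover:
\begin{enumerate}[label=(\roman*)]
\item the solution of a fully labelled simplex has $X_0=0$ and is computable in polynomial time from the recorded assignment;
\item every door path has a final segment of tame simplices whose solutions start with $X_0=1$ and change by at most $\delta$ in each coordinate at each step.
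\end{enumerate}
\end{proposition}

\begin{proof}
Let $W=2000N$ and $\omega=2W$, and let $K$ be the odd number among $3N+3$ and $3N+4$. Name the piles $P_0=1$ and $A_v=3v$, $O_v=3v+1$, $P_v=3v+2$ for $1\le v\le N$. The program has five stages.
\begin{enumerate}[label=(\arabic*)]
\item Empty into the bank every other pile, except $P_1,\dots,P_N$.
\item Execute the signal block with $L=W+3$.
\item For each $u=0,\dots,N$, execute $2005$ rounds. A round has one instruction for each $v=1,\dots,N$, namely $[P_u\to A_v]$ if $u\in D_v$, and $[P_u\to2]$ otherwise.
\item For each $v\ge1$, execute $W$ copies of $[2\to A_v]$ and put $\theta=W+2000\,\theta_v$. If the rule of $v$ uses $<$, execute $\Drain(A_v\to O_v,\theta)$. If it uses $>$, execute $\Drain(A_v\to2,\theta)$ and then $\Empty(A_v\to O_v)$.
\item For each $v\ge1$, execute $2\Delta$ copies of $[O_v\to2;\{W+1,W+2,\dots\}]$.
\end{enumerate}
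The least $n$ satisfying~\eqref{eq:n} is polynomial in $N$, and $m=2n$ is admissible.

In a closed run, let $U_v$ be the content of $P_v$ after stage (2). For $v\ge1$ this is the initial content of $P_v$, and hence the final content of $O_v$. Stage (5) gives $U_v\le W+1$. Also $U_0\le L+2=W+5$. After stage (1), the number of tokens outside the bank never exceeds $K+N(W+1)+L+NW$, which is less than $\Delta-K-3$. So every instruction drawing on the bank moves a token, and Proposition~\ref{prop:signal} applies. Define
\[
X_v=\min\Bigl\{1,\max\Bigl\{0,\frac{U_v-5}{W-10}\Bigr\}\Bigr\},\qquad\text{so that}\quad|U_v-WX_v|\le5.
\]

Stage (3) has $2005N\ge U_u$ instructions with source $P_u$. They move tokens as long as $P_u$ holds at least two, and at most one token moves afterwards. The instructions belonging to a given $v$ therefore move a number of tokens within $2$ of $U_u/N$, and so within $7$ of $2000X_u$. After this stage the content of $A_v$ is within $15$ of $2000\sum_{u\in D_v}X_u$.

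A margin greater than $\delta$ amounts to more than $20$ tokens, so it determines the effect of $\Drain$. After stage (4), pile $O_v$ holds at least $W-1$ tokens if the inequality of $v$ holds with such a margin, and at most $2$ if it fails with such a margin. Stage (5) preserves both bounds. They give $X_v=1$ and $X_v=0$, respectively, so $X$ is a solution.

Claims (i) and (ii) now follow from Propositions~\ref{prop:run} and~\ref{prop:signal}, because $3/(W-10)\le\delta$.
\end{proof}

\subsection{Finding a fully labelled simplex}
An instance of \textsc{Pure-Circuit} has a set of nodes, each of which is the output of exactly one gate. Every gate involves three distinct nodes. One must give the nodes values in $\{0,1,\bot\}$ that satisfy all gates. A \textsc{nor} gate has two inputs and one output. The output must be $1$ if both inputs are $0$, and $0$ if some input is $1$. A \textsc{purify} gate has one input and two outputs. At least one output must lie in $\{0,1\}$, and both must equal the input if the input lies in $\{0,1\}$. This problem is PPAD-complete~\cite[Theorem~2.1]{DFHM}.

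\begin{theorem}\label{thm:ppad}
In each of the three models, given $n$, $m$ and the preferences, finding a fully labelled simplex of the standard subdivision is PPAD-complete. Already for $m=2n$, it is PPAD-hard to find an assignment recorded by some fully labelled simplex.
\end{theorem}

\begin{proof}
Labels and neighbouring simplices are computable in polynomial time, so membership is the standard path-following argument for Sperner's lemma~\cite{Pap,DQS}.

For hardness, take one variable for each node of a \textsc{Pure-Circuit} instance, and leave $X_0$ unused. Represent a \textsc{nor} gate with inputs $u,v$ and output $w$ by $X_w=\test{X_u+X_v<1/2}$. Represent a \textsc{purify} gate with input $u$ and outputs $v,w$ by $X_v=\test{X_u>1/4}$ and $X_w=\test{X_u>3/4}$. If values in $(0,1)$ are read as $\bot$, every solution of the network satisfies all gates. Now apply Proposition~\ref{prop:network}(i).
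\end{proof}

\subsection{Finding the end of a door path}
In the problem \textsc{Other End of This Line}, two circuits define a directed graph on $\{0,1\}^\kappa$, with an arc $u\to v$ when $u\ne v$, $\mathrm{succ}(u)=v$ and $\mathrm{pred}(v)=u$. The vertex $0$ has an outgoing arc and no incoming arc. Finding the last vertex of the path that starts at $0$ is PSPACE-complete~\cite{Pap}; see also~\cite[Theorem~1]{GPS}.

\begin{theorem}\label{thm:pspace}
In each of the three models, and for a prescribed omitted label, finding the last simplex of some door path is PSPACE-hard and can be done in polynomial space. Hardness holds for $m=2n$, even if only the recorded assignment is requested.
\end{theorem}

\begin{proof}
Polynomial space suffices to try the boundary doors in turn and walk from each. For hardness, we build a network whose solutions can only slide along a given line.

\emph{The line.} Given an instance of \textsc{Other End of This Line}, put $d=2\kappa+1$. Replace every arc $u\to v$ by the following directed path along edges of the cube $\{0,1\}^d$:
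\[
(u,u,0)\rightsquigarrow(u,v,0)\to(u,v,1)\rightsquigarrow(v,v,1)\to(v,v,0).
\]
Here $\rightsquigarrow$ changes the differing bits from left to right. An inner vertex of this path determines $u$ or $v$, and hence the arc. So the paths are internally disjoint, and the component of $0$ is a directed path $\Gamma$ whose last vertex encodes the answer.

Let $\Edge_i(x)=1$ if the cube edge through $x$ in direction $i$ is used by one of the paths, and let $\Head_i(x)$ be the $i$th coordinate of its head. Set both to $0$ for an unused edge. These functions have polynomial-size circuits, constructible in polynomial time, that do not read $x_i$.

\emph{The network.} Implement $\wedge$, $\vee$ and $\neg$ by $\test{X+X'>3/2}$, $\test{X+X'>1/2}$ and $\test{X<1/2}$. These gates are correct on inputs in $\{0,1\}$. Moreover, one input $0$ forces $\wedge$ to be $0$, and one input $1$ forces $\vee$ to be $1$. Besides $X_0$ and auxiliary variables, the network has a position $X=(X_1,\dots,X_d)$, with the rules
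\begin{gather*}
V=\test{X_0<3/4},\qquad G=\test{X_0<1/4},\qquad R_i=\test{X_i>1/2},\\
F_i=\test{X_i<1/10}\vee\test{X_i>9/10},\qquad M_i=\Edge_i(R)\wedge\bigwedge_{k\ne i}F_k,\\
Q_i=(G\wedge\Head_i(R))\vee(\neg G\wedge\neg\Head_i(R)),\\
Y_i=(M_i\wedge Q_i)\vee(\neg M_i\wedge R_i)\vee(Q_i\wedge R_i),\qquad X_i=V\wedge Y_i.
\end{gather*}
Thus $R$ rounds the position, $M_i$ allows coordinate $i$ to move, and $Q_i$ is its target. In every solution:
\begin{enumerate}[label=(\alph*)]
\item if $R_i\in\{0,1\}$, and $M_i=0$ or $Q_i=R_i$, then $Y_i=R_i$;
\item if $M_i=1$ and $Q_i\in\{0,1\}$, then $Y_i=Q_i$.
\end{enumerate}
Say that $X$ is \emph{$\eta$-close} if $\Gamma$ has an edge, in some direction $i$, such that every $X_k$ with $k\ne i$ is within $\eta$ of the $k$th coordinate of that edge.

\emph{Claim 1. A $0.21$-close solution with $V=1$ is $0.2$-close.} Let $i$ be the direction of the witnessing edge. If $X_i\in[0.2,0.8]$, then $F_i=0$, and by (a) all other coordinates equal those of the edge. Otherwise $X$ is within $0.21$ of a vertex $x$ of $\Gamma$ in every coordinate, and $R=x$. We are done unless $|X_k-x_k|>0.2$ for some $k$. In that case $F_k=0$, so (a) gives $X_l=x_l$ for all $l\ne k$. Since $X_k\ne R_k$, (a) also gives $M_k\ne0$, and so $\Edge_k(x)=1$. This edge meets $x$, so it belongs to $\Gamma$ and witnesses the claim.

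\emph{Claim 2. A $0.2$-close solution with $V=1$ is the last vertex of $\Gamma$ if $G=1$, and is $0$ if $G=0$.} Orient $\Gamma$ forwards if $G=1$ and backwards if $G=0$. If $X_i\in[0.2,0.8]$, the other coordinates again equal those of the edge. Then $M_i=1$, and (b) gives $X_i\in\{0,1\}$, a contradiction. So $X$ is within $0.2$ of a vertex $x$ of $\Gamma$, and $R=x$. If no edge leaves $x$ in direction $k$, then $M_k=0$ or $Q_k=x_k$, and (a) gives $X_k=x_k$. If an edge left $x$ in direction $l$, we would thus have $M_l=1$, and (b) would give $X_l=1-x_l$, which is false. Hence no edge leaves $x$, and $X=x$.

\emph{The door path.} Follow the solutions given by Proposition~\ref{prop:network}(ii). We show by induction that each is $0.2$-close, and has $X=0$ if $X_0\ge1/2$. The first has $X_0=1$, so $V=0$ and $X=0$. Each later one is $0.21$-close by the induction hypothesis. If it has $X_0\le0.7$, then $V=1$ and Claim 1 applies. If in addition $X_0\ge1/2$, then $G=0$ and Claim 2 gives $X=0$. If instead $X_0>0.7$, the preceding position was $0$, so $R=0$ and $G=0$. The only used edge at $0$ leaves $0$, so every $i$ has $M_i=0$ or $Q_i=0$. By (a), $Y=0$ and hence $X=0$.

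At the last simplex $X_0=0$, so $V=G=1$. By Claim 2, $X$ is the last vertex of $\Gamma$. By Proposition~\ref{prop:network}(i), it can be read from the recorded assignment.
\end{proof}

\section{Conclusions and future lines}\label{sec:concl}

The comparison in~\cite{CMPR} shows that an exact envy-free allocation and a fully labelled simplex are different objects. With many agents they also have different complexity. For consistent reciprocal matrices the first is computable in polynomial time, the second is PPAD-complete to find, and the simplex selected by the trap-door procedure is PSPACE-hard to find. In particular, unless PPAD problems are solvable in polynomial time, no efficient rounding converts an exact solution into a Sperner certificate on a prescribed standard mesh.

The agents in our instances differ by less than one step of the mesh. Some dependence on the resolution is natural: for fixed preferences with a nonempty strict envy-free region, every sufficiently fine mesh has a simplex inside that region, and this simplex is fully labelled (see~\cite{CMPR} for $n=3$).

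Three questions remain open. The first is whether the trap-door procedure is efficient for random or randomly perturbed priority vectors. The second is whether a single instance can have exponentially long door paths for every omitted label. The third is whether another triangulation and ownership rule, chosen independently of the preferences and with arbitrarily small mesh, admits an efficient rounding.

\end{document}
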